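\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ulg}{\operatorname{ULG}}
\newcommand{\fall}{\operatorname{fall}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{How Many Letter Grading Scales Are Too Many?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micha, Sekar, and Shah model how grades motivate and demotivate students. In their simulations, coarse uniform letter grading halts the decline of student quality over many evaluations. All of these evaluations use the same scale. We ask what happens when they use uniform scales with different numbers of letters.

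We first study the worst-case loss of quality over all orders of the scales, in the limit of vanishing exam noise. Two scales cost at most one and a half letters of the coarser one. Three scales can cost half of the entire score range even if they are arbitrarily fine, and one half is asymptotically tight as the scales become fine. With $k$ scales, the largest possible loss is a fraction $1-c_k$ of the range, where $\log_2\log_2(1/c_k)=k+O(\log k)$.

Losing half of the range does not need an adversary. Suppose that each evaluation uses $T-1$, $T$, or $T+1$ letters at random, that the noise is symmetric and spans a fixed fraction of a letter, and that the motivation coefficient is below both $1/2$ and the demotivation coefficient. For large $T$, a student who starts just below $3/4$ then falls to about $1/4$ or lower within $O(T)$ evaluations, with high probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

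A grade reports on one exam and also affects the next. Micha, Sekar, and Shah~\cite{MSS} capture this with a simple model. After each evaluation, a student's true quality moves part of the way toward her grade, and bad news may move it further than good news. A letter grade is worth the midpoint of the scores that it covers. For two evaluations, they give conditions under which numerical scores are at least as good as uniform letter grades when bad news dominates. For many evaluations, their simulations favor letter grades. They explain this by a stabilizing effect: a student is drawn to the midpoint of her letter, keeps receiving that letter, and stops declining. Accordingly, they suggest letter grades for long programs of study.

A long program, however, involves many instructors, who need not use the same scale. One has thirteen letters from A+ to F, another omits A+, and a third also omits D$-$. If all three are uniform, they look almost interchangeable, and each one stabilizes a student as long as exam noise is below half a letter.

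Let us see what they do together. Consider a student with quality $74$ out of $100$, who scores exactly her quality and fully absorbs any disappointing grade. If her evaluations use $12,11,13,12,11,13,12,11$ letters, her quality evolves as
\[
74\to70.8\to68.2\to65.4\to62.5\to59.1\to57.7\to54.2\to50.
\]
If her next score is slightly below $50$, then three rounds of the scales $12,13,11$ take her on to $22.7$. Every grade was the nearest available one to her score, and the exams were essentially perfect, yet she has lost half of the score range. Our aim is
\begin{quote}
\emph{to determine how far a student can fall when her evaluations use several uniform letter grading scales.}
\end{quote}

\smallskip\noindent\textbf{Our results.}
Let the score range be $[0,1]$. The \emph{fall} of a set of scales is the largest loss of quality that any sequence of evaluations can cause, in the limit of vanishing exam noise. We show that it does not depend on the motivation and demotivation coefficients, provided that the latter is positive. For scales with $T_1,\dots,T_k$ letters, it is the length of the longest interval on which the functions $\sin(2\pi T_ix)$ are never all positive (Theorem~\ref{thm:char}). From this, we obtain the following.
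\begin{enumerate}
\item Two scales have a fall of at most one and a half letters of the coarser scale (Theorem~\ref{thm:two}).
\item The scales $T-1,T,T+1$ have a fall of at least $1/2$ for every $T\ge2$. No three scales exceed $1/2$ by more than seven letters of the coarsest one (Theorem~\ref{thm:three}).
\item Any $k\ge3$ scales have a fall of at most $1-2^{-7\cdot2^k}$. There are $k$ arbitrarily fine scales whose fall is at least $1-2^{-2^k/(100k^2)}$ (Theorem~\ref{thm:many}).
\end{enumerate}
The lower bounds hold at every positive noise level.

Next, we replace the worst case by chance. Each evaluation uses a random scale among $T-1,T,T+1$, and the noise is symmetric and spans a fixed fraction of a letter. We assume that the motivation coefficient is below both $1/2$ and the demotivation coefficient. For large $T$, the descent from near $3/4$ to near $1/4$ then takes place in $O(T)$ evaluations with high probability (Theorem~\ref{thm:random}). A class with uniformly distributed qualities loses, on average, at least about $1/8$ of the range (Corollary~\ref{cor:class}). Under any one of these scales, it loses $O(1/T)$.

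\smallskip\noindent\textbf{Related work.}
The closest work is~\cite{MSS}, whose update rule we use unchanged. Its theorems concern two evaluations, and its experiments keep the scale fixed. We are not aware of earlier work on several scales in this model. Economists have studied how the coarseness of a single scale affects effort~\cite{DG,Goel}.

The contrast between two and three rounding grids has a precedent in floating-point arithmetic. Matula~\cite{Matula} showed that round trips between two formats settle, and observed that longer cycles of conversions can drift; see also~\cite{Diamond}. Motion created by switching between dynamics is also familiar from Parrondo's paradox~\cite{HA}. Our contribution is to determine the size of the drift for letter grades, and to show that it survives a random order.

Theorem~\ref{thm:many} also bounds how rarely $k$ sines with positive integer frequencies can all be positive. Dou et al.~\cite{Dou} asked how rarely $k$ cosines can agree in sign, and the answer was recently shown to be $4^{-k+o(k)}$~\cite{Zang,GM}. For sines, it turns out to be doubly exponentially small. Our proof adapts the method of jumping to a deeper lattice point in a polytope, due to Hensley~\cite{Hensley} and developed in~\cite{LZ,Pikhurko,AKN}. Beck and Schymura~\cite{BS} connect that method to the lonely runner problem. For general polytopes in dimension $d$, the depth bounds of~\cite{Pikhurko,AKN} have an inner exponent of order $4^d$. In our setting, a direct argument gives order $2^k$, and a construction matches this up to a factor of $O(k^2)$. The construction is in the spirit of the simplices of Zaks, Perles, and Wills~\cite{ZPW}.

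\section{Model}\label{sec:model}

We write $\fr{x}=x-\lfloor x\rfloor$ for the fractional part of $x$, $\|x\|$ for its distance to the nearest integer, and $|I|$ for the length of an interval $I$. Let $\bbN=\{1,2,\dots\}$.

\smallskip\noindent\textbf{True qualities and scores.}
A student enters evaluation $r$ with true quality $q_r\in[0,1]$ and obtains a score $s_r\in[0,1]$. The \emph{noise level} is $\eps>0$ if $|s_r-q_r|\le\eps$ for all $r$.

\smallskip\noindent\textbf{Grades.}
For $T\in\bbN$, \emph{scale $T$} is the uniform letter grading scheme
\[
\ulg_T(s)=\frac{\lfloor Ts\rfloor+1/2}{T}\qquad(0\le s<1),
\]
and the score $1$ receives the top letter. For $i\in\bbZ$, we call $i/T$ a \emph{cutoff} and $(i+1/2)/T$ a \emph{midpoint} of scale $T$. The open interval between these two points is a \emph{lower half}. We are given a finite set $\calT\subset\bbN$ of scales, and evaluation $r$ uses some scale $\tau_r\in\calT$.

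\smallskip\noindent\textbf{(De)motivation.}
As in~\cite{MSS}, the next quality is $q_{r+1}=U(q_r,\ulg_{\tau_r}(s_r))$, where
\[
U(q,B)=\begin{cases}q+\alpha_m(B-q)&\text{if }B\ge q,\\ q-\alpha_d(q-B)&\text{if }B<q.\end{cases}
\]
Here $\alpha_m\in[0,1]$ and $\alpha_d\in(0,1]$ are the motivation and demotivation coefficients. The function $U$ is continuous and non-decreasing in both arguments, and its value lies between them. Also, $U(\lambda q+t,\lambda B+t)=\lambda U(q,B)+t$ for $\lambda>0$ and $t\in\bbR$.

\smallskip\noindent\textbf{Goal.}
Let $\fall_\eps(\calT)$ be the supremum of $q_1-q_r$ over all $r$, all initial qualities, all sequences of scales from $\calT$, and all scores at noise level $\eps$. This is non-decreasing in $\eps$. We define the \emph{fall} of $\calT$ as
\[
\fall(\calT)=\lim_{\eps\downarrow0}\fall_\eps(\calT).
\]
It is the part of the worst-case loss that cannot be removed by making exams more accurate.

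\section{Worst-Case Results}\label{sec:worst}

We first describe the points that a student cannot cross from above. We then use them to treat two, three, and many scales.

\begin{definition}[Safe Points]
A point $x\in\bbR$ is \emph{good} for scale $T$ if $\fr{Tx}\in(0,1/2)$, that is, if $\sin(2\pi Tx)>0$. It is \emph{safe} if it is good for every $T\in\calT$. Let $\gap(\calT)$ be the length of the longest interval in $[0,1]$ without a safe point.
\end{definition}

The set of safe points is open, has period $1$, and contains $(0,1/(2\max\calT))$.

\begin{definition}[Floors]
A point $x$ is an \emph{$\eps$-floor} if $\fr{Tx}\in[T\eps,1/2]$ for every $T\in\calT$.
\end{definition}

Let $x\in[0,1]$ be an $\eps$-floor and let $q_r\ge x$. Every $T\in\calT$ satisfies $\ulg_T(s_r)\ge\ulg_T(x-\eps)=\ulg_T(x)\ge x$, so $q_{r+1}\ge x$. Hence,
\begin{equation}\label{eq:floor}
\text{if $q_r<q_1$, then $(q_r,q_1]$ contains no $\eps$-floor.}
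\end{equation}
For a single scale $T$ and $\eps\le1/(2T)$, every midpoint is an $\eps$-floor, so $\fall_\eps(\{T\})\le1/T$. This is the stabilizing effect described in~\cite{MSS}. Our first result says that, for small noise, floors are the only obstacle to falling.

\begin{theorem}\label{thm:char}
For every $\calT$, we have $\fall(\calT)=\gap(\calT)$. More precisely, $\fall_\eps(\calT)\ge\gap(\calT)$ for every $\eps>0$, and $\fall_\eps(\calT)\le\gap(\calT)+\eps$ whenever $\eps\le1/(2(\max\calT)^2)$.
\end{theorem}

\begin{proof}
For the upper bound, let $(u,v)$ be a connected component of the set of safe points. Then $u$ is a cutoff of some $T\in\calT$ and $v$ is a midpoint of some $T'\in\calT$. Thus $v-u\ge1/(2TT')\ge\eps$, and the non-empty interval $[u+\eps,v]$ consists of $\eps$-floors. An interval in $[0,1]$ without $\eps$-floors therefore has length at most $\gap(\calT)+\eps$, and~\eqref{eq:floor} applies.

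For the lower bound, let $[u,v]\subseteq[0,1]$ contain no safe point. Start at $q_1=v$, and let $p$ be the infimum of the reachable qualities. Suppose that $p>u$. Choose a point $s$ with $\max\{u,p-\eps/2\}<s<p$ that is not a cutoff of any scale. Since $s$ is not safe, some $T\in\calT$ has $\fr{Ts}\ge1/2$, and so $\ulg_T(s)\le s$. A student at a reachable quality $q\le p+\eps/2$ can obtain the score $s$. On scale $T$, she then moves to at most $q-\alpha_d(q-s)$. This is below $p$ when $q$ is close enough to $p$, a contradiction. Hence $p\le u$.
\end{proof}

A second scale does little harm. Here we can also track the dependence on noise up to a quarter of a letter.

\begin{theorem}\label{thm:two}
For scales $a<b$, we have $\fall(\{a,b\})\le\frac{3}{2a}$. Moreover, for every $\eps\le\frac1{4b}$,
\[
\fall_\eps(\{a,b\})\le\frac2a+\frac{2b\eps}{b-a}.
\]
\end{theorem}

\begin{proof}
Let $d=b-a$, and let $I\subseteq[0,1]$ be an interval without $\eps$-floors. Suppose that $I$ contains exactly $n$ of the intervals $[i/a+\eps,(i+1/2)/a]$. Then $|I|\le(n+3/2)/a$.

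On each of these $n$ intervals, $bx$ stays in $(1/2,1+b\eps)$ modulo $1$. At their left endpoints, $bx$ therefore lies in one fixed open arc of length
\[
\Lambda=\frac12+b\eps-b\Big(\frac1{2a}-\eps\Big)=2b\eps-\frac d{2a}.
\]
If $n\ge1$, then $\Lambda>0$, so $d/a<4b\eps\le1$ and $\Lambda+d/a<1$. From one left endpoint to the next, $bx$ advances by $d/a$ modulo $1$, which is too little to jump over the complement of the arc. Hence $(n-1)d/a<\Lambda$, that is, $n<2ab\eps/d+1/2$. This inequality also holds if $n=0$. By~\eqref{eq:floor}, it gives the second claim. For small $\eps$ it forces $n=0$, which gives the first.
\end{proof}

With one or two scales, the fall tends to zero as the scales become finer. A third scale changes this.

\begin{theorem}\label{thm:three}
For every $T\ge2$, we have $\fall(\{T-1,T,T+1\})\ge\frac12$. For all scales $a<b<c$, we have $\fall(\{a,b,c\})\le\frac12+\frac7a$.
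\end{theorem}

For the upper bound, we first show that a long interval without safe points forces $b$ to be close to $a$. The two scales then move slowly in and out of phase, and we show that scale $c$ cannot keep excluding their common good points.

\begin{proof}
By Theorem~\ref{thm:char}, we may work with the gap. The lower bound follows from
\[
\sin(2\pi(T-1)x)+\sin(2\pi(T+1)x)=2\cos(2\pi x)\sin(2\pi Tx).
\]
On $[1/4,3/4]$ the cosine is non-positive, so the three sines cannot all be positive.

For the upper bound, we use two simple facts about a scale $T$. First, every interval longer than $1/(2T)$ contains a good point. Second, the points just to the right of $x$ are good exactly when $\fr{Tx}\in[0,1/2)$, and those just to its left are good exactly when $\fr{Tx}\in(0,1/2]$.

Let $w=1/a$ and $d=b-a$, and let $A$ be the distance from $c$ to the nearest multiple of $a$. Suppose that an open interval $I\subseteq[0,1]$ has no safe point and $|I|>1/2+7w$. In particular, $a>14$. We make three observations.

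\paragraph{Locating $I$.}
We claim that $d<a/13$ and that, if $d\ge2$, then $I$ contains one of
\[
H^-=\Big(\frac1{2d},\frac1d\Big)\qquad\text{and}\qquad H^+=\Big(1-\frac1d,1-\frac1{2d}\Big).
\]
At both $x=\lfloor d/2\rfloor/d$ and $x=1-\lfloor d/2\rfloor/d$, we have $\fr{ax}=\fr{bx}$. The two points sum to $1$, so at one of them this common value $\phi$ lies in $[0,1/2]$. Then all of $(x-\phi/b,\,x+(1/2-\phi)/b)$ is good for $a$ and $b$. This interval has length $1/(2b)>1/(2c)$, so it contains a safe point $z$, and $|z-1/2|\le1/(2d)+w/2$.

If $I$ lies to the left of $z$, its left endpoint is below $1/(2d)-13w/2$ and its right endpoint is above $1/2$. This gives $d<a/13$, and $I\supseteq H^-$ when $d\ge2$. If $I$ lies to the right of $z$, the same argument gives $d<a/13$, and $I\supseteq H^+$ when $d\ge2$.

\paragraph{Following the phase of scale $c$.}
Let $J\subseteq I$ be an open interval containing no multiple of $1/(2d)$. We claim that
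\begin{equation}\label{eq:phase}
|J|\le\frac1{2A}+2w\qquad\text{if }A>0.
\end{equation}
Suppose first that $\fr{dx}\in(0,1/2)$ on $J$. The points just to the right of a cutoff $x\in J$ of scale $a$ are good for $a$ and $b$, so $\fr{cx}\notin[0,1/2)$. Otherwise, $\fr{dx}\in(1/2,1)$ on $J$. Then the points just to the left of a midpoint $x\in J$ of scale $a$ are good for $a$ and $b$, so $\fr{cx}\notin(0,1/2]$.

In both cases, at least $a|J|-1$ consecutive terms of a progression with step $c/a$ lie in a half-open arc of length $1/2$. Since $\|c/a\|=A/a$, Lemma~\ref{lem:ap} in Appendix~\ref{app:lemmas} gives $(a|J|-2)A/a\le1/2$, which is~\eqref{eq:phase}.

\paragraph{Finding safe points.}
Let $\theta=\frac12-\frac b{2c}$, and let $(x,x')$ be a lower half of scale $a$. We claim that
\begin{equation}\label{eq:half}
\text{if $\fr{dx}<\theta$ or $\fr{-dx'}<\theta$, then $(x,x')$ contains a safe point.}
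\end{equation}
If $u=\fr{dx}<\theta$, the subinterval $(x,\,x+(1/2-u)/b)$ is good for $b$. If $u=\fr{-dx'}<\theta$, the subinterval $(x'-(1/2-u)/b,\,x')$ is good for $b$. Either is longer than $(1/2-\theta)/b=1/(2c)$, which proves~\eqref{eq:half}.

\medskip
We now reach a contradiction in each of two cases.
\begin{enumerate}
\item $d=1$. If $A\ge2$, then applying~\eqref{eq:phase} on both sides of $1/2$ gives $|I|\le1/2+4w$. Thus $A\le1$. Since $c\ge a+2$, this forces $c\ge2a-1$, and so
\[
\theta\ge\frac12-\frac{a+1}{4a-2}=\frac14-\frac3{8a-4}>\frac14-\frac w2.
\]
By~\eqref{eq:half}, every lower half of scale $a$ inside $[0,1/4]$ or $[3/4,1]$ contains a safe point. Every interval of length $3w/2$ contains a lower half of scale $a$. Hence $|I|\le1/2+3w$, a contradiction.

\item $d\ge2$. Let $H\subseteq I$ be one of $H^-$ and $H^+$. We have $|H|=1/(2d)>13w/2$, so~\eqref{eq:phase} gives $A<13d/9<3d/2$.

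Suppose that $c-b\le d/2$. If $H=H^-$, take a cutoff $x\in H$ of scale $b$. Both $\fr{ax}=1-dx$ and $\fr{cx}=(c-b)x$ lie in $(0,1/2)$, so the points just to the right of $x$ are safe. If $H=H^+$, take a midpoint $x=1-t\in H$ of scale $b$. Both $\fr{ax}=dt-1/2$ and $\fr{cx}=1/2-(c-b)t$ lie in $(0,1/2)$, so the points just to the left of $x$ are safe. Neither is possible.

Therefore $c-a>3d/2>A$, and the multiple of $a$ nearest to $c$ is at least $2a$. It follows that $c>2a-3d/2>49a/26$, while $b<28a/26$. So $b/c<4/7$ and $\theta>3/14>dw$.

If $H=H^-$, take the last lower half $(x,x')$ of scale $a$ with $x'\le1/d$; it has $\fr{-dx'}<dw$. If $H=H^+$, take the first one with $x\ge1-1/d$; it has $\fr{dx}<dw$. This lower half lies in $H$, and it contains a safe point by~\eqref{eq:half}, a contradiction.\qedhere
\end{enumerate}
\end{proof}

One might now expect that a few more scales, suitably chosen, can bring the fall arbitrarily close to $1$. No fixed number of scales can do so, but the remaining protection shrinks very quickly.

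\begin{theorem}\label{thm:many}
Let $k\ge3$.
\begin{enumerate}
\item For every set $\calT$ of $k$ scales, the safe points in $[0,1]$ have measure at least $2^{-7\cdot2^k}$. Hence $\fall(\calT)\le1-2^{-7\cdot2^k}$.
\item For every $M\in\bbN$, there is a set $\calT$ of $k$ scales, each with at least $M$ letters, such that $\fall(\calT)\ge1-2^{-2^k/(100k^2)}$.
\end{enumerate}
\end{theorem}

Thus, if $1-c_k$ is the supremum of the fall over all sets of $k$ scales, then
\[
k-2\log_2k-7\le\log_2\log_2(1/c_k)\le k+3.
\]

\begin{proof}
We again use Theorem~\ref{thm:char} to pass between the fall and the gap.

\paragraph{Upper bound.}
Let $\mu(t)=\max\{0,\,1/4-\|t-1/4\|\}$. This function is $1$-Lipschitz, and $x$ is good for $T$ exactly when $\mu(Tx)>0$. Choose $x$ to maximize $\prod_{T\in\calT}\mu(Tx)$. The maximum is positive because safe points exist. Number the scales $T_1,\dots,T_k$ so that the margins $\mu_i=\mu(T_ix)$ are non-increasing. Let $P_j=\mu_1\cdots\mu_j$, with $P_0=1$.

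Fix $0\le j<k$ and let $N=(j+1)^j/P_j$. We claim that $\mu_{j+1}>1/(12N)$. Suppose not. By Lemma~\ref{lem:dirichlet}, there is an integer $1\le n\le N$ with $\|2nT_ix\|<\mu_i/(j+1)$ for all $i\le j$; for $j=0$, take $n=1$. Consider $x'=(2n+1)x$.

For $i\le j$, we have $\mu(T_ix')\ge\frac j{j+1}\mu_i$. For $i>j$, the number $T_ix$ is congruent modulo $1$ to $\mu_i$ or to $1/2-\mu_i$. Since $2n+1$ is odd and $(2n+1)\mu_i\le3N\mu_{j+1}\le1/4$, we get $\mu(T_ix')=(2n+1)\mu_i\ge3\mu_i$. The first $j$ margins together lose a factor of less than $e$, and the others gain a factor of at least $3$. This contradicts the choice of $x$.

The claim gives $P_{j+1}\ge P_j^2/(12(j+1)^j)$. Using $\log_2(j+1)\le j$, we obtain
\[
\log_2\frac1{P_k}\le2^k\sum_{j\ge0}\frac{\log_212+j^2}{2^{j+1}}=(\log_212+3)\,2^k<7\cdot2^k.
\]

For $v\in[0,1)^k$, let $E_v=\{y\in[0,1):\|T_iy-v_i\|<\mu_i/2\text{ for all }i\}$. The average measure of $E_v$ over $v$ is $P_k$, so some $E_v$ has measure at least $P_k$. Fix $y_0$ in this set. For every $y\in E_v$, we have $\|T_i(y-y_0)\|<\mu_i$ for all $i$, so $x+y-y_0$ is safe. By periodicity, this proves the first part.

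\paragraph{Construction.}
Adding scales can only remove safe points, so it is enough to use at most $k$ scales. For $k\le10$, the claimed bound is at most $1/2$ and follows from Theorem~\ref{thm:three}. Let $k\ge11$, and put $D=\lceil\log_2k\rceil+1$ and $n=k-2D+1\ge2$.

For vectors $a,Q\in\bbN^D$, say that a set of scales \emph{enforces} $(a,Q)$ if each of its safe points $x$ satisfies
\[
t_i:=\fr{a_ix}>0\ \text{ for all }i,\qquad\text{and}\qquad\sum_{i=1}^DQ_it_i<\frac12.
\]

To begin, the entries of $a$ together with their partial sums $a_1+\dots+a_i$ form a set of at most $2D-1$ scales that enforces $(a,(1,\dots,1))$. Indeed, if $t_1+\dots+t_{i-1}<1/2$ at a safe point, then $t_1+\dots+t_i<1$. This sum thus equals $\fr{(a_1+\dots+a_i)x}$, which is below $1/2$.

Next, suppose that $\calT$ enforces $(a,Q)$ and that $b=a_D-\sum_{i<D}Q_ia_i$ is positive. Then $\calT\cup\{b\}$ enforces $(a',Q')$, where
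\begin{equation}\label{eq:step}
a'=(b,a_1,\dots,a_{D-1}),\qquad Q'=\big(Q_D,\,(Q_D+1)Q_1,\dots,(Q_D+1)Q_{D-1}\big).
\end{equation}
To see this, let $x$ be safe for $\calT\cup\{b\}$. The number $t_0=t_D-\sum_{i<D}Q_it_i$ lies in $(-1/2,1/2)$ and is congruent to $bx$. As $x$ is good for $b$, we have $t_0=\fr{bx}>0$. Moreover,
\[
Q_Dt_0+(Q_D+1)\sum_{i<D}Q_it_i=\sum_{i=1}^DQ_it_i<\frac12.
\]

We apply~\eqref{eq:step} $n$ times, starting from $Q^{(0)}=(1,\dots,1)$. The weights $Q^{(0)},\dots,Q^{(n)}$ do not depend on $a$. We may therefore prescribe $a^{(n)}=(M,\dots,M,M+1)$ and recover $a^{(n-1)},\dots,a^{(0)}$ from the relation $a_D=b+\sum_{i<D}Q_ia_i$. All their entries are at least $M$. This gives a set $\calT$ of at most $2D-1+n=k$ scales, each at least $M$, that enforces $(a^{(n)},Q^{(n)})$.

Write $W_i=Q^{(i)}_D$. By~\eqref{eq:step}, every entry of $Q^{(n)}$ is at least $W_{n-1}$. At a safe point $x$, both $\fr{Mx}$ and $\fr{(M+1)x}$ are thus below $1/(2W_{n-1})$. Subtracting them gives $\|x\|<1/(2W_{n-1})$. Hence $\gap(\calT)\ge1-1/W_{n-1}$.

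\paragraph{Growth of the weights.}
Unrolling~\eqref{eq:step} gives
\[
W_i=\prod_{l=0}^{i-1}(W_l+1)\quad(1\le i<D),\qquad\qquad W_i\ge\prod_{l=1}^{D-1}W_{i-l}\quad(i\ge D).
\]
The first formula gives $W_1=2$ and $\log_2W_i\ge2^{i-1}$ for $1\le i<D$. Let $\lambda=2(1-1/k)$. Since $2^{D-1}\ge k$,
\[
\sum_{l=1}^{D-1}\lambda^{-l}\ge\frac{1-2^{1-D}}{1-1/k}\ge1.
\]
By induction, $\log_2W_i\ge\lambda^{i-1}$ for all $i\ge1$. Finally, $(1-1/k)^{k-1}\ge1/e$ and $2^D\le4k$, so
\[
\log_2W_{n-1}\ge\lambda^{n-2}\ge\frac{2^{k-2D-1}}e\ge\frac{2^k}{32e\,k^2}\ge\frac{2^k}{100k^2}.\qedhere
\]
\end{proof}

\section{Randomly Ordered Scales}\label{sec:random}

The example in the introduction used a carefully chosen order, and a different order could have lifted the student. We now show that, for three consecutive fine scales, stronger demotivation makes the descent typical. Throughout this section, we assume the following.
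\begin{enumerate}
\item The scale of evaluation $r$ is uniformly distributed on $\{T-1,T,T+1\}$.
\item The score is $q_r+\xi_r/T$, clipped to $[0,1]$. The $\xi_r$ follow a fixed symmetric distribution whose support is $[-\kappa,\kappa]$, for some $0<\kappa<1/2$.
\item The initial quality, the scales, and the $\xi_r$ are all independent.
\item The coefficients satisfy $\alpha_m<\min\{\alpha_d,1/2\}$.
\end{enumerate}
The last assumption covers the demotivation-dominant coefficients simulated in~\cite{MSS}, where $\alpha_d=1/2$. Constants may depend on $\alpha_m$, $\alpha_d$, and the noise distribution. For large $T$, the score, the grade, and the next quality are all within $1/T$ of the current quality.

\begin{theorem}\label{thm:random}
Under these assumptions, for every $\delta\in(0,1/4)$ there are $C,\eta>0$ such that the following holds for all large $T$. If $q_1\le3/4-\delta$, then with probability at least $1-e^{-\eta T}$,
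\[
q_r\le\frac14+\delta\qquad\text{for all } r \text{ with } CT\le r\le e^{\eta T}.
\]
\end{theorem}

The main step is to show that the quality drifts strictly downward. A one-step calculation does not suffice, because the student may spend most of her time where the expected change is zero or positive. Under a single scale, this is just what happens. We instead compare her with a \emph{neutral} student, who has equal coefficients and, by symmetry, no drift. We then find a finite sequence of evaluations that leaves her a whole letter further behind the neutral student each time it occurs.

\begin{lemma}\label{lem:drift}
For every $x\in(1/4,3/4)$, there are $n\in\bbN$ and $\gamma>0$ such that, for all large $T$, every initial quality with $|q_1-x|<\gamma/2$ satisfies $\E[q_{n+1}-q_1]\le-1/T$.
\end{lemma}

\begin{proof}
We magnify the score range by a factor of $T$ and freeze the offsets that the three scales have at $x$. A \emph{signal} $\ell=(j,z)\in\{-1,0,1\}\times[-\kappa,\kappa]$ stands for scale $T+j$ and noise $z$. Fix $\alpha$ with $\alpha_m<\alpha<\min\{\alpha_d,1/2\}$. For $y\in\bbR$, define
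\[
B_\ell(y)=\lfloor y+jx+z\rfloor+\tfrac12-jx,\qquad f_\ell(y)=U(y,B_\ell(y)),\qquad g_\ell(y)=(1-\alpha)y+\alpha B_\ell(y).
\]
The grade $B_\ell$ takes values in $G_j=\bbZ+1/2-jx$, and it equals $m\in G_j$ exactly on $[m-1/2-z,\,m+1/2-z)$. The maps $f_\ell$ and $g_\ell$ are non-decreasing, right-continuous, and commute with integer translations. With $\beta=\min\{\alpha-\alpha_m,\alpha_d-\alpha\}\in(0,1)$, we have
\begin{equation}\label{eq:compare}
f_\ell(y)\le g_\ell(y)-\beta\,|B_\ell(y)-y|.
\end{equation}
For a finite word $\omega$ of signals, let $f_\omega$ and $g_\omega$ be the corresponding compositions. By monotonicity, $f_\omega\le g_\omega$.

\paragraph{Separating the two students.}
We claim that for every $y$ there is a word $\omega$, all of whose noise values lie in $(-\kappa,\kappa)$, such that
\begin{equation}\label{eq:separate}
f_\omega(y)<g_\omega(y)-1.
\end{equation}
Let $m<m'<m''$ be consecutive points of $G_{-1}\cup G_0\cup G_1$ with $y\in[m,m']$. Let them belong to $G_j$, $G_{j'}$, and $G_{j''}$, respectively. If $x\ne1/2$, the spacings of this set repeat the values $\|x\|$, $1-2\|x\|$, $\|x\|$, all of which are below $1/2$. If $x=1/2$, all spacings equal $1/2$. In both cases,
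\[
m'-m\le\tfrac12,\qquad m''-m'\le\tfrac12,\qquad m''-m>\tfrac12.
\]
We can therefore choose a small $z\in(0,\kappa)$ such that $p=m''-1/2-z$ lies in $(m,m')$. The signal $\ell^*=(j'',z)$ gives the grade $m''$ on $[p,p+1)$ and the grade $m''-1$ on $[p-1,p)$. We build the word in three stages.

First, we place the students on opposite sides of $p$. On all of $[m,m']$, the signal $(j,-\kappa/2)$ gives the grade $m$ and the signal $(j',\kappa/2)$ gives the grade $m'$. The two corresponding maps $g_\ell$ send $[m,m']$ into itself and contract it by the factor $1-\alpha$. Their images cover $[m,m']$ because $\alpha<1/2$. By induction, the images under all words of any given length in these two signals also cover $[m,m']$. So the points $g_\omega(y)$, over non-empty such words, are dense in $[m,m']$.

Let $\rho=\frac12\min\{p-m,m'-p\}$, and pick such a word with $p<g_\omega(y)<p+\beta\rho$. This point is at distance at least $\rho$ from both $m$ and $m'$. Before the last step, the neutral student was therefore at distance at least $\rho$ from the grade she received. Monotonicity and~\eqref{eq:compare} give $f_\omega(y)\le g_\omega(y)-\beta\rho<p$.

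Second, we append $N$ copies of $\ell^*$. As $N\to\infty$, the neutral student's position tends to $m''$. The other student's position is bounded above by the $g_{\ell^*}$-orbit of a point in $[p-1,p)$, which tends to $m''-1$.

Third, we append $\ell=(j',-\kappa/2)$. This signal gives the grade $m'$ in a neighborhood of $m''$, so both maps are continuous at $m''$ and at $m''-1$. By~\eqref{eq:compare}, $f_\ell(m''-1)<g_\ell(m'')-1$. Taking $N$ large proves~\eqref{eq:separate}.

\paragraph{From separation to drift.}
Call a word \emph{separating} if $f_\omega(0)<g_\omega(0)-2$. To obtain one, apply~\eqref{eq:separate} at $0$, apply it again at the neutral student's new position, and concatenate the two words. Both $f_\omega(0)$ and $g_\omega(0)$ are continuous from above in the vector of noise values, so the word remains separating when these values are increased slightly. The noise has support $[-\kappa,\kappa]$, so a random word of the same length is separating with some probability $p_0>0$. For every separating word and every $y$,
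\[
f_\omega(y)\le f_\omega(0)+\lfloor y\rfloor+1<g_\omega(0)+\lfloor y\rfloor-1\le g_\omega(y)-1.
\]
Let $\Omega$ be the concatenation of $R$ independent random words of this length. The maps are monotone and commute with integer translations, so each separating piece adds one to the guaranteed distance between the students. Thus,
\[
\E[f_\Omega(0)]\le\E[g_\Omega(0)]-p_0R.
\]

Negating all signals preserves the distribution of $\Omega$. Also, $g_{-\Omega}(-y)=-g_\Omega(y)$ unless the orbit of $y$ meets a jump of the grade. For each $\Omega$, this excludes only countably many $y$, since every $g_\ell$ is strictly increasing. As $g_\Omega(y)-y$ has period $1$, we get $\E\int_0^1(g_\Omega(y)-y)\,dy=0$. By monotonicity, $\E[g_\Omega(0)]\le1/2$. Fix $R$ so that $\E[f_\Omega(0)]\le-3$, and let $n$ be the length of $\Omega$.

\paragraph{Returning to the true scales.}
Let $f^\gamma_\ell(y)=f_\ell(y+\gamma)+\gamma$. By monotonicity and right-continuity, the composition $f^\gamma_\Omega(0)$ decreases to $f_\Omega(0)$ as $\gamma\downarrow0$. By bounded convergence, we can fix $\gamma\in(0,1/4)$ with $\E[f^\gamma_\Omega(0)]\le-2$. Then, for every $y$,
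\begin{equation}\label{eq:robust}
\E[f^\gamma_\Omega(y)]\le\lceil y\rceil-2\le y-1.
\end{equation}

Let $|q_1-x|<\gamma/2$ and $T\ge2n/\gamma$. In the first $n$ evaluations, all scores and grades lie within $\gamma$ of $x$, and no clipping occurs. Consider one of these evaluations, with quality $q=y/T$, signal $\ell=(j,z)$, and score $s=(y+z)/T$. Then
\[
T\cdot\ulg_{T+j}(s)=\lfloor y+z+js\rfloor+\tfrac12-j\cdot\ulg_{T+j}(s)\le B_\ell(y+\gamma)+\gamma.
\]
The next quality, multiplied by $T$, is thus at most $U(y+2\gamma,\,B_\ell(y+\gamma)+\gamma)=f^\gamma_\ell(y)$. By induction, $Tq_{n+1}\le f^\gamma_\Omega(Tq_1)$, and~\eqref{eq:robust} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $K=[1/4+\delta/4,\,3/4-\delta/4]$ and $K'=[1/4+\delta/2,\,3/4-\delta/2]$. Cover $K$ by finitely many of the neighborhoods from Lemma~\ref{lem:drift}, and let $n_*$ be the largest of their values of $n$. Divide the evaluations into consecutive \emph{blocks}. A block that starts at a quality in $K$ has the length $n$ of the first neighborhood containing that quality, and any other block has length $1$. Over a block, $Tq$ changes by at most $n_*$. If the block starts in $K$, the conditional expected change is at most $-1$.

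An \emph{epoch} consists of $L=\lfloor\delta T/(4n_*)\rfloor$ blocks, and $L\ge\delta T/(8n_*)$ for large $T$. It has at most $\delta T/4$ evaluations, so the quality moves by at most $\delta/4$ during it. An epoch that starts in $K'$ thus stays in $K$. Apply Lemma~\ref{lem:azuma} to its centered block increments, which are bounded by $2n_*$. The epoch lowers the quality by at least $L/(2T)\ge\delta/(16n_*)$, except with probability at most
\[
\exp\Big(-\frac L{32n_*^2}\Big)\le e^{-2\eta T},\qquad\text{where }\eta=\frac\delta{512n_*^3}.
\]

With probability at least $1-e^{-\eta T}$, no such exception occurs in the first $\lfloor e^{\eta T}\rfloor$ epochs. On this event, the quality is below $1/4+\delta/2$ after at most $8n_*/\delta+1$ epochs. From then on, each of these epochs starts at or below $1/4+3\delta/4$, because an epoch that starts below $1/4+\delta/2$ gains at most $\delta/4$ and one that starts in $K'$ ends lower. Within these epochs, the quality is at most $1/4+\delta$. The theorem follows with $C=3n_*$.
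\end{proof}

This also bounds the performance measure of~\cite{MSS}, which is the average change in quality.

\begin{corollary}\label{cor:class}
In the setting of Theorem~\ref{thm:random}, let $q_1$ be uniform on $[0,1]$. For all large $T$ and $CT\le r\le e^{\eta T}$, we have $\E[q_r-q_1]\le-1/8+2\delta$.
\end{corollary}

\begin{proof}
The students with $q_1\in[1/4+\delta,3/4-\delta]$ have mass $1/2-2\delta$ and mean initial quality $1/2$. Their mean final quality is at most $1/4+\delta+e^{-\eta T}$. For large $T$, they contribute at most $-1/8+2\delta$.

The remaining students contribute at most $0$. To see this, replace both coefficients by a value $\alpha\in(\alpha_m,\alpha_d)$. For fixed scales and noise values, this can only increase $q_r$. Each quality is now a strictly increasing function of $q_1$, so the scores almost surely avoid the cutoffs in $(0,1)$. The process is then invariant under $q\mapsto1-q$ and $\xi\mapsto-\xi$. The initial qualities of these students are symmetric about $1/2$, so their mean stays at $1/2$.
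\end{proof}

For comparison, under the same noise and for large $T$, any one of the three scales costs every student at most $1/(T-1)$ over any number of evaluations. If $\kappa<1/4$, any two of them cost at most $2\kappa+O(1/T)$ by Theorem~\ref{thm:two}. With all three, reducing $\kappa$ changes the constants $C$ and $\eta$, but the loss of about $1/8$ remains.

\section{Discussion}\label{sec:discussion}

The stability of uniform letter grading depends on how the scales of different evaluations fit together. We close with one practical consequence and the questions that remain open.

\smallskip\noindent\textbf{Choosing compatible scales.}
An institution does not have to impose a single scale. If every number of letters is a multiple of some $T_0$, then the safe set is non-empty and has period $1/T_0$. By Theorem~\ref{thm:char}, the fall is then below $1/T_0$, however many scales are used. With sufficiently accurate exams, instructors may thus subdivide a common set of letters uniformly in any way they like.

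\smallskip\noindent\textbf{Noisier exams.}
Our upper bounds for three or more scales apply, up to an additive $\eps$, when $\eps\le1/(2(\max\calT)^2)$. We have not determined the worst-case loss for larger noise. For noise with full support, such as the truncated normal noise in~\cite{MSS}, a student can cross any cutoff. One would then want to compare the speeds of decline.

\smallskip\noindent\textbf{Other random orders.}
Theorem~\ref{thm:random} treats three consecutive scales and large $T$, and its proof uses $\alpha_m<1/2$. We do not know the exact set of coefficients for which it holds, or whether random orders attain the falls in Theorem~\ref{thm:many}.

\smallskip\noindent\textbf{The exact rate.}
Theorem~\ref{thm:many} places $\log_2(1/c_k)$ between $2^k/(100k^2)$ and $7\cdot2^k$. The polynomial factor is open.

\appendix

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:ap}
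If $n$ consecutive terms of an arithmetic progression with step $t$ lie, modulo $1$, in a half-open arc of length $1/2$, then $(n-1)\|t\|<1/2$.
\end{lemma}

\begin{proof}
We may assume that $n\ge2$. Lift the terms to a half-open real interval of length $1/2$. Consecutive differences lie in $(-1/2,1/2)$ and are congruent to $t$. They are therefore all equal, with absolute value $\|t\|$, and their sum has absolute value below $1/2$.
\end{proof}

The remaining two lemmas are classical. The first is a special case of Minkowski's theorem on linear forms.

\begin{lemma}[Weighted Dirichlet Approximation]\label{lem:dirichlet}
For $t_1,\dots,t_j\in\bbR$ and $\delta_1,\dots,\delta_j\in(0,1)$, there is an integer $n$ with $1\le n\le(\delta_1\cdots\delta_j)^{-1}$ and $\|nt_i\|<\delta_i$ for all $i$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding Inequality]\label{lem:azuma}
If $X_1,\dots,X_L$ are martingale differences with $|X_i|\le b$, then for every $t>0$,
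\[
\Pr\Big[\sum_{i=1}^LX_i\ge t\Big]\le\exp\Big(-\frac{t^2}{2Lb^2}\Big).
\]
\end{lemma}

\end{document}
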